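\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eo}{\mathbb{E}^{\circ}}
\newcommand{\Po}{\mathbb{P}^{\circ}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Insider Trading in Continuous Time with Dynamic Information and Stochastic Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
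This paper solves the Kyle--Back model for one stock when both the volatility of noise trading and the speed at which the risk-neutral insider learns are \emph{random}. The signal is a Brownian motion run on an increasing clock with positive initial value, and the payoff is monotone and square integrable. The clock and the (square integrable) volatility are public processes, independent of the Brownian motions behind the signal and the noise trades. I show that they determine a supermartingale market depth, and give an integral test which is necessary and sufficient for the existence of an equilibrium with path-dependent pricing rules and semimartingale strategies. When the test is passed, an equilibrium is explicit in terms of the depth, and the pricing rule is almost everywhere unique, without any assumption that the insider is undetectable. It follows that $a)$ if news comes in finitely many lumps there is an equilibrium for every volatility process, while $b)$ if the insider learns the payoff at a smooth, positive, deterministic rate and log-volatility is an Ornstein--Uhlenbeck process, there is none, however small its fluctuations.
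\end{abstract}

\section{Introduction}

In the models of Kyle \cite{K} and Back \cite{B}, an insider who knows the final value of a stock hides her orders among those of noise traders. Her information never changes, and neither does the intensity of noise trading. These two assumptions have been relaxed in largely separate lines of work.

The first line lets information arrive over time. Back and Pedersen \cite{BP} consider deterministic rates of information arrival and of noise trading. Danilova \cite{D} takes unit noise volatility and a Gaussian signal with deterministic variance $V(t)\geq t$. Her main result, \cite[Theorem 3.1]{D}, assumes that $(V(t)-t)^{-2}$ is locally integrable, together with conditions near maturity. It gives a Markovian equilibrium, describes the optimal strategies, and shows that the pricing rule is unique among Markovian rules which admit an inconspicuous equilibrium. She also treats piecewise constant weights on past orders. Campi, \c{C}etin and Danilova \cite{CCD} extend the Markovian construction to a class of diffusion signals. Wider classes of pricing rules are examined in \cite{CD} and \cite{CN}, a random deadline in \cite{CS}, and costly production of information in \cite{BB}.

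The second line makes the volatility of noise trading, or \emph{liquidity}, stochastic. It starts with Collin-Dufresne and Fos \cite{CF}, and continues with Ekren, Mostowski and \v{Z}itkovi\'c \cite{EMZ} for non Gaussian payoffs, and with Ekren, Nikitopoulos and Vy \cite{ENV} for several assets. The last paper derives the market depth from a variational problem, and obtains an equilibrium provided that its dual optimizer is an interior, true martingale. In all three the insider knows the payoff from the start.

The two features interact. An insider wants to use her information when liquidity is high, but she cannot use what she has not yet learned. Thus a spell of high liquidity can exhaust her advantage at a random time. The depth then need not be a martingale, and an equilibrium need not exist.

In this paper I extend the main theorem of \cite{D} to a market with both features. There is one stock, and the signal is a Brownian motion run on a clock $V$. The clock and the liquidity $\nu$ are adapted to an arbitrary public filtration which is independent of the two Brownian motions of the model. They may jump and may depend on each other. I require only that $V_0>0$ and $\E\int_0^1\nu_t^2dt<\infty$. These data determine a supermartingale $M$, the depth, and with it the amount $C_t=\int_0^t\nu_s^2M_s^{-2}ds\leq V_t$ of information passed to the market. Theorem \ref{main} states that, under the integrability conditions on rules and strategies given in Section 2, an equilibrium exists \emph{if and only if}
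\[
\int_0^t\frac{\nu_s^2}{\sqrt{V_s-C_s}}\,ds<\infty\quad\text{a.s. for every }t<1 .
\]
It also gives the equilibrium, describes all optimal strategies, and shows that the pricing rule is almost everywhere unique among path-dependent rules, inconspicuous or not. No true martingale hypothesis on the depth is needed. I then turn the test into conditions on $\nu$ and $V$. For a continuous clock, $V_t>t$ on $[0,1)$ is sufficient whenever liquidity is a submartingale. On the other hand, for a smooth deterministic clock with positive speed and $V_1=1$, an arbitrarily small Ornstein--Uhlenbeck component in log-liquidity leaves the market without an equilibrium.

Several ingredients are borrowed. The linear form of the strategy and the verification by a convex potential come from \cite{B,BP,D}. The variational problem is the scalar one of \cite{ENV} with a running constraint added. This makes it a consumption problem with a borrowing constraint, for which supermartingale multipliers and complementary slackness are familiar \cite{HP,MS}. Bounding the insider's profit by a maximal covariance is an idea of De Meyer \cite{DM}; see also \cite{BCEL}.

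Section 2 describes the market. Section 3 states and proves the main theorem. Section 4 gives conditions for existence in terms of the market parameters, and Section 5 concludes. The depth is constructed in the Appendix.

\section{The Model Setup}

Public information is a filtration $\bG=(\cG_t)_{t\in[0,1]}$ on a probability space $(\Omega^0,\cG_1,\PP^0)$, with the usual conditions and $\cG_0$ trivial. A point of $\Omega^0$ is called a \emph{scenario}. The market is defined on the completed product of this space with the Wiener space of two independent Brownian motions $\beta$ and $B$. All filtrations are completed and made right-continuous.

The interest rate is zero, and the stock pays $v=f(\beta_1)$ at time $1$. Trading takes place on $[0,1)$. Two $\bG$-progressive processes are given, the liquidity $\nu$ and the information clock $V$. The participants are the following.
\begin{itemize}
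\item \emph{Noise traders} have cumulative demand $N_t=\int_0^t\nu_s\,dB_s$. Write $Q_t=\int_0^t\nu_s^2ds$.
\item \emph{The insider} observes the signal $Z_t=\beta_{V_t}$. Her filtration $\bF^I$ is generated by $\bG$, $Z$ and $B$, and her valuation is $F_t=\E[v|\cF^I_t]$. A \emph{strategy} is an $\bF^I$-semimartingale $\theta$ on $[0,1)$ with $\theta_0=0$. Facing prices $P$, she has wealth
\[
X_t=(F_t-P_t)\theta_t+\int_0^t\theta_{s-}\,dP_s ,
\]
and she maximizes $\E X_1$, where $X_1=\liminf_{t\uparrow1}X_t$.
\item \emph{Market makers} set $P$. Their filtration $\bF^M$ is generated by $\bG$ and the total order $Y=\theta+N$.
\end{itemize}

\begin{definition}\label{rule}
An \emph{admissible pricing rule} is a family of maps $\Pi_t(\omega^0,y)$, $t<1$, measurable for the product of $\cG_t$ with the Borel field of c\`adl\`ag paths $y$ on $[0,t]$, such that:
\begin{enumerate}
\item for each strategy, $\Pi_t(Y)$ has a modification $P$ which is an $\bF^I$-semimartingale on $[0,1)$;
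\item $\E\int_0^1\Pi_t(N)^2dQ_t<\infty$.
\end{enumerate}
\end{definition}

\begin{definition}
A strategy is \emph{admissible} for $\Pi$ if $\E\sup_{t<1}X_t^-<\infty$. It is \emph{inconspicuous} if $Y$ and $N$ have the same conditional law given $\cG_1$.
\end{definition}

\begin{definition}
An admissible pair $(\Pi,\theta)$ is an \emph{equilibrium} if the price is rational, i.e.\ $P_t=\E[v|\cF_t^M]$ for $t<1$, and $\theta$ maximizes $\E X_1$ over the strategies admissible for $\Pi$.
\end{definition}

\begin{remark}
The market of \cite{D} has $\nu\equiv1$ and a deterministic, absolutely continuous clock, and its pricing rules satisfy Definition \ref{rule}. Two conventions differ here. There is no trade at the closing instant, and doubling strategies are excluded by an integrable lower bound on wealth, as in \cite{ENV}, instead of a moment condition on prices.
\end{remark}

The following two assumptions are in force throughout.

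\begin{assumption}\label{a1}
The function $f$ is nondecreasing and not constant, and $\E v^2<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The liquidity is strictly positive and $\E Q_1<\infty$. The clock is nondecreasing, right-continuous and $[0,1]$-valued, with $V_1=V_{1-}$.
\end{assumption}

Put $\phi(x)=\int_0^xf(y)dy$ and
\[
H(x,u)=\E f(x+\beta_{1-u}),\qquad\Phi(x,u)=\E\phi(x+\beta_{1-u}),\qquad\kappa=\E[\beta_1v]>0 .
\]
For $u<1$ these functions are smooth, with $\Phi_x=H$, $H_x>0$ and $\Phi_u+\frac12H_x=0$. Moreover $\Phi$ is convex in $x$ and decreasing in $u$, and $\Phi(x,u)\geq\phi(x)\geq f(0)x$.

\begin{remark}\label{cond}
Write $\Po$ and $\Eo$ for conditioning on $\cG_1$, that is, for integration over $(\beta,B)$ in a fixed scenario. Let $\bF^{I\circ}$ and $\bF^{M\circ}$ be the two filtrations enlarged by $\cG_1$ at time $0$. The $\Po$-law of $(Z,B)$ on $[0,t]$ depends only on $V$ on $[0,t]$. Hence $\Eo$ maps $\cF^I_t$-measurable variables to $\cG_t$-measurable ones, i.e.\ $\cF_t^I$ and $\cG_1$ are conditionally independent given $\cG_t$. This has three consequences.

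\emph{a)} Every $\bG$-martingale is a martingale in $\bF^I$ and in $\bF^M$. Also $F_t=H(Z_t,V_t)=\E[v|\cF_t^{I\circ}]$, and therefore $\E[v|\cF^M_t]=\E[v|\cF^{M\circ}_t]$.

\emph{b)} An $\bF^M$-martingale $U$ is an $\bF^{M\circ}$-martingale if and only if $mU$ is an $\bF^M$-martingale for each bounded $\bG$-martingale $m$. Indeed, $\E[m_1(U_t-U_s);G]=\E[m_tU_t-m_sU_s;G]$ for $G\in\cF^M_s$.

\emph{c)} Let $U$ be one of $Z$, $F$, $B$ and $\Lambda=\Phi(Z,V)$. Then $U_t=\E[g|\cF_t^{I\circ}]$ for an integrable $g$ independent of $\cG_1$. So $m_tU_t=\E[m_1g|\cF_t^I]$ for every $\bG$-martingale $m$, and $[m,U]$ is an $\bF^I$-local martingale. So is $[A,U]$ for predictable $A$ of finite variation \cite[Proposition I.4.49]{JS}. Thus $[M,U]$ is an $\bF^I$-local martingale for every c\`adl\`ag $\bG$-supermartingale $M$. In particular $[M,N]=0$. By independence, also $[F,N]=0$.

Brackets, which start from zero, and integrals of left-continuous processes are limits of Riemann sums. They therefore agree in any two filtrations in which they are defined.
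\end{remark}

\section{The Equilibrium}

The main result is stated in terms of the following process. For a nondecreasing right-continuous $U\geq0$, the symbol $\int M\,dU$ without limits denotes the integral over $[0,1)$, including the term $M_0U_0$.

\begin{definition}
A \emph{depth} is a c\`adl\`ag $\bG$-supermartingale $M$, strictly positive on $[0,1)$ and with $M_1=0$, such that
\begin{equation}\label{depth}
C_t:=\int_0^t\frac{dQ_s}{M_s^2}\leq V_t\quad\text{for all }t,\qquad\text{and}\qquad\E\int M\,dC=\E\int M\,dV=:\Gamma .
\end{equation}
\end{definition}

Given a depth, put $w=1/M$ on $[0,1)$ and $\Sigma=V-C$. Let $A$ be the predictable increasing process, null at $0$, for which $M+A$ is a local martingale. By the minimum principle for supermartingales, the paths of $w$ are bounded above and away from zero on compact subsets of $[0,1)$. Since $C$ is strictly increasing, $C_t<1$ for $t<1$.

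\begin{lemma}\label{dl}
\begin{enumerate}
\item[(i)] Let $M\geq0$ be a c\`adl\`ag $\bG$-supermartingale with $M_1=0$, and let $0\leq U\leq U'$ be $\bG$-adapted, nondecreasing and right-continuous. Then $\E\int M\,dU\leq\E\int M\,dU'$.
\item[(ii)] If $V_0>0$, a depth exists. There is never more than one, and its $\dot C$ is the unique maximizer of $\E\int_0^1\nu_t\sqrt{c_t}\,dt$ over the set $\mathcal C$ of $\bG$-progressive $c\geq0$ with $\int_0^tc_s\,ds\leq V_t$ for all $t$.
\item[(iii)] A depth satisfies $\int_0^1\Sigma_{t-}dA_t=0$, $M_{1-}\Sigma_{1-}=0$, and $M_t\Sigma_t\leq\E[\int_t^1M\,dC\,|\,\cG_t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix A.
\end{proof}

For semimartingales $U$ and $S$ let $U\diamond S=\int U_-dS+[U,S]$. The candidate pricing rule is
\begin{equation}\label{star}
\Pi^*_t(Y)=H(\xi_t,C_t),\qquad\xi_t=(w\diamond Y)_t=w_tY_t-\int_0^tY_{s-}dw_s .
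\end{equation}
When $\theta$ is continuous and of finite variation, $\xi=\int w\,dY$. The bracket matters only for other strategies; the need for corrections of this kind was pointed out, for different rules, in \cite{CD}. The last integral in (\ref{star}) is a fixed measurable function of the two paths \cite{Ka}. Under $\Po$ the process $w\diamond N$ has the law of $\beta_C$, so $\Eo\Pi_t^*(N)^2\leq\E v^2$. Hence $\Pi^*$ is admissible.

Mispricing will be measured by
\begin{equation}\label{D}
\begin{split}
D_t(x)&=\Phi(x,C_t)-\Phi(Z_t,V_t)-(x-Z_t)F_t\\
&\geq\Phi(x,V_t)-\Phi(Z_t,V_t)-(x-Z_t)H(Z_t,V_t)\ \geq\ 0 ,
\end{split}
\end{equation}
and $D_t$ stands for $D_t(\xi_t)$.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $V_0>0$ or, more generally, that a depth exists. Then there is an equilibrium if and only if
\begin{equation}\label{test}
\int_0^t\frac{dQ_s}{\sqrt{V_s-C_s}}<\infty\quad\text{a.s. for every }t<1,
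\end{equation}
where $1/0=\infty$. In that case the following hold.

a) The equation
\begin{equation}\label{strat}
\theta^*_t=\int_0^t\frac{\nu_s^2}{M_s}\,\frac{Z_s-\xi_s}{V_s-C_s}\,ds
\end{equation}
has an inconspicuous $\bF^I$-adapted solution, and $(\Pi^*,\theta^*)$ is an equilibrium.

b) Every equilibrium $(\Pi,\theta)$ has $\Pi_t(N)=\Pi_t^*(N)$ a.s.\ for all $t<1$. Its expected profit is $\kappa\Gamma$, and given $\cG_1$ its price process has the law of $(H(\beta_{C_t},C_t))_{t<1}$.

c) An admissible strategy is optimal against $\Pi^*$ if and only if
\begin{enumerate}
\item it is continuous and has finite variation on compact subsets of $[0,1)$;
\item a.s., $\xi_t=Z_{t-}$ for $dA$-almost every $t<1$, and $M_tD_t\to0$ as $t\uparrow1$;
\item $X+MD$ is of class (D) on $[0,1)$.
\end{enumerate}
\end{theorem}

Thus the depth drifts downwards only at times when the insider has no advantage left, and at those times she must have brought the price to her own valuation. Condition 3 excludes strategies which throw money away by doubling in reverse.

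\begin{remark}
If $\nu\equiv1$ and $V_t\geq t$, then $M=\one_{[0,1)}$ is the depth, even when $V_0=0$. Formulas (\ref{star}) and (\ref{strat}) become those of \cite[Theorem 3.1]{D}, whose hypotheses imply (\ref{test}). In \cite[Theorem 4.1]{D} the depth is the reciprocal of the piecewise constant weight. The hypotheses there allow $\Sigma$ to vanish quadratically before an interim date, so in the present framework (\ref{test}) must be added to them.
\end{remark}

The proof consists of four propositions, which deal in turn with optimal strategies, existence, necessity of (\ref{test}), and uniqueness. A depth is fixed for the rest of the section.

\begin{proposition}\label{ver}
Every strategy admissible for $\Pi^*$ satisfies $\E X_1\leq\kappa\Gamma$, with equality if and only if conditions 1--3 hold.
\end{proposition}

\begin{proof}
Integration by parts gives $US-U_0S_0=U\diamond S+\int S_-dU$, and
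\[
U'\diamond(U\diamond S)=(U'U)\diamond S,\qquad U\diamond\textstyle\int U'_-\,dS=\int U'_-\,d(U\diamond S).
\]
Also $U\diamond S=\int_{(0,\cdot]}U\,dS$ if $S$ has finite variation. In particular $M\diamond\xi=Y$ and $X=F\theta-P\diamond\theta$. Write $\simeq$ for equality up to an $\bF^I$-local martingale on $[0,1)$ null at $0$. By Remark \ref{cond}c), $M\diamond Z\simeq M\diamond F\simeq M\diamond\Lambda\simeq0$.

Let $\Phi_t=\Phi(\xi_t,C_t)$, and evaluate $H_x$ at $(\xi_t,C_t)$. By It\^o's formula,
\[
\Phi-\Phi_0=P\diamond\xi-\frac12\int H_x\,(d[\xi]^c+dC)-\sum(P\Delta\xi-\Delta\Phi).
\]
Here $d[\xi]^c+dC=w^2(d[Y]^c+dQ)$. Further, $P\diamond N\simeq\int wH_x\,d[Y,N]$ and $[Y]^c+Q-2[Y,N]=[\theta]^c$. Therefore
\[
M\diamond\Phi\simeq P\diamond\theta-L,\qquad L=\frac12\int wH_x\,d[\theta]^c+\sum M(P\Delta\xi-\Delta\Phi).
\]
Since $\Phi(\cdot,C_t)$ is strictly convex and $\Delta\xi=w\Delta\theta$, the process $L$ is nondecreasing, and it vanishes if and only if condition 1 holds. Next,
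\[
M\diamond(\xi F)=F\diamond Y+\int\xi_-\,d(M\diamond F)\simeq F\diamond\theta\simeq F\theta,\qquad M\diamond(ZF)\simeq\int_{(0,\cdot]}M\,d[Z,F].
\]
As $D=\Phi-\Lambda-\xi F+ZF$ and $MD-M_0D_0\simeq M\diamond D-\int D_-dA$, it follows that
\[
W:=X+MD+L+\int_0^{\cdot}D_-dA-J\simeq0,\qquad J_t=M_0D_0+\int_{(0,t]}M\,d[Z,F].
\]

The adapted increasing process $\Eo([Z]_t+[F]_t)$ is bounded by $1+\E v^2$. By Lemma \ref{dl}(i), $J$ therefore has integrable variation. Moreover $\Eo[Z_tF_t]=\kappa V_t$ and $\Eo\Lambda_t=\Phi(0,0)$. Hence $\E D_0=\kappa V_0$, $\Eo[Z,F]_t=\kappa(V_t-V_0)$, and $\E J_{1-}=\kappa\E\int M\,dV=\kappa\Gamma$.

By admissibility, $W$ is bounded below by an integrable variable. So it is a supermartingale with an a.s.\ limit $W_1$, and $\E W_1\leq0$, with equality if and only if $W$ is of class (D). The process $X+MD$ converges as well, and its limit is $X_1+\limsup M_tD_t$. Thus
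\[
\kappa\Gamma-\E X_1=-\E W_1+\E\Big[L_{1-}+\int_{(0,1)}D_{t-}dA_t+\limsup_{t\uparrow1}M_tD_t\Big].
\]
All four terms are nonnegative. By Lemma \ref{dl}(iii), $V_{t-}=C_t<1$ for $dA$-almost every $t<1$, and at such times $D_{t-}=0$ exactly when $\xi_{t-}=Z_{t-}$. So the last three terms vanish if and only if conditions 1 and 2 hold. Given these, $\E W_1=0$ is condition 3.
\end{proof}

The next lemma constructs strategies which approach this bound. The approximation is needed because $\Sigma$ may vanish on a complicated random set. Put
\[
w^n=(1-\tfrac1n)\,w\,\one_{\{w\leq n,\ V\geq1/n\}},\qquad w^\infty=w,\qquad C^n=\int(w^n)^2dQ,\qquad\Sigma^n=V-C^n .
\]
Since $V_t\geq C_t>0$ for $t>0$, we have $w^n\uparrow w$ on $(0,1)$.

\begin{lemma}\label{filt}
Let $n$ be finite, or let $n=\infty$ and (\ref{test}) hold. There is a locally absolutely continuous strategy $\theta^n$ such that, with $Y^n=\theta^n+N$, $\xi^n=\int w^ndY^n$ and $0/0=0$,
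\[
d\theta^n=\frac{w^n}{\Sigma^n}(Z-\xi^n)\,dQ .
\]
Under $\Po$, the pair $(\beta,Y^n)$ is Gaussian, $Y^n$ has the law of $N$, and $\beta_1-\xi^n_t$ is centred, has variance $1-C_t^n$ and is independent of $(Y^n_s)_{s\leq t}$.
\end{lemma}

\begin{proof}
Let $n<\infty$. Since $C^n\leq(1-\frac1n)V$, we have $\Sigma^n\geq n^{-2}$ where $w^n>0$. So $g^n=w^n/\Sigma^n$ is bounded. The equation for $e^n=Z-\xi^n$ is $de^n=dZ-w^ndN-w^ng^ne^ndQ$, and it has the adapted solution
\begin{equation}\label{voc}
e_t^n=R^n_{0,t}Z_0+\int_{(0,t]}R^n_{s,t}\,(dZ_s-w_s^ndN_s),\qquad R^n_{s,t}=\exp\Big(-\int_s^tw^ng^ndQ\Big).
\end{equation}
Set $\theta^n=\int g^ne^ndQ$. All these processes are jointly Gaussian and centred under $\Po$. The functions $\gamma_t=\Eo(e_t^n)^2$ and $r_t=\Eo[e_t^nY_t^n]$ solve
\[
d\gamma=dV+w^n(w^n-2g^n\gamma)\,dQ,\qquad dr=(g^n\gamma-w^n-w^ng^nr)\,dQ ,
\]
with $\gamma_0=V_0$ and $r_0=0$. These equations are linear, so $\gamma=\Sigma^n$ and $r=0$. For $s\leq t$ this gives $\Eo[e_t^nY_s^n]=R^n_{s,t}r_s=0$. Hence $\Eo[Y_t^nY_s^n]=\Eo(Y_s^n)^2=Q_s$. Finally $\beta_1-\xi_t^n=(\beta_1-Z_t)+e_t^n$, where the first term has variance $1-V_t$ and is $\Po$-independent of $Z$ and $B$ on $[0,t]$. This proves the claims for finite $n$.

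Now assume (\ref{test}). The product $w^ng^n$ increases with $n$, so $R^n\in[0,1]$ converges pointwise. By (\ref{voc}) and dominated convergence, $e_t^n$ converges in $L^2(\Po)$ for each $t$. So does $g_t^ne_t^n$ whenever $\Sigma_t>0$, which is the case for almost every $t$. Its norm is at most $w_t/\sqrt{\Sigma_t}$. By (\ref{test}) and dominated convergence,
\[
\Eo\int_0^t|g^ne^n-g^me^m|\,dQ\to0\quad\text{a.s. as }n,m\to\infty,\quad t<1 .
\]
Thus $\theta^n$ converges in probability, in total variation on $[0,t]$, to an adapted absolutely continuous $\theta^\infty$. Then $\xi_t^n\to\xi_t^\infty$ in probability, which identifies the limit of $e_t^n$ as $Z_t-\xi_t^\infty$. The equation and the Gaussian properties pass to the limit.
\end{proof}

\begin{proposition}\label{ex}
Against any admissible pricing rule, each strategy $\theta^n$ of Lemma \ref{filt} is admissible and has expected profit $\kappa\E\int_0^1w^ndQ$. This equals $\kappa\Gamma$ for $n=\infty$ and tends to $\kappa\Gamma$ as $n\to\infty$. If (\ref{test}) holds, then $\Pi^*$ and $\theta^*=\theta^\infty$ form an equilibrium.
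\end{proposition}

\begin{proof}
The wealth is $X=F(Y^n-N)-\int P_-dY^n+\int P_-dN$. Since $\theta^n$ is inconspicuous, $Y^n$ is an $\bF^M$-martingale with bracket $Q$, and $\E\int_0^1P^2dQ=\E\int_0^1\Pi_t(N)^2dQ_t<\infty$. So the two integrals are $L^2$-bounded martingales, in $\bF^M$ and $\bF^I$ respectively. By Doob's inequality $\sup|X|$ is integrable, and $X$ converges at time $1$. Gaussian regression of $Y_t^n$ on $\beta_1$ gives
\[
\Eo[F_tY_t^n]=\Eo[vY_t^n]=\kappa\Eo[\beta_1Y_t^n]=\kappa\Eo[\xi_t^nY_t^n]=\kappa\int_0^tw^ndQ ,
\]
while $\Eo[F_tN_t]=0$. This gives the profit, and $\E\int_0^1w\,dQ=\E\int M\,dC=\Gamma$.

Under (\ref{test}), $\theta^*$ attains the bound of Proposition \ref{ver}. By Lemma \ref{filt}, the conditional expectation of $v$ given $\cG_1$ and $(Y_s^*)_{s\leq t}$ is $H(\xi_t,C_t)$. This process is continuous and $\bF^M$-adapted, so the price is rational.
\end{proof}

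Parts a) and c) of the theorem are now proved. Proposition \ref{ex} also shows that the insider earns at least $\kappa\Gamma$ in any equilibrium, whether or not (\ref{test}) is assumed. The next lemma shows that rational prices never leave her more, and identifies the case of equality.

\begin{lemma}\label{rat}
In any equilibrium $\E X_1=\kappa\Gamma$, and $P=H(\hat\xi,C)$ for a continuous $\bF^M$-adapted process $\hat\xi$ such that:
\begin{enumerate}
\item[(i)] under $\Po$, $\hat\xi$ has the law of $\beta_C$;
\item[(ii)] $\Eo D_t(\hat\xi_t)=\kappa\Sigma_t$ for $t<1$;
\item[(iii)] $\eta=\hat\xi-\int w\,dN$ has finite variation on compact subsets of $[0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the profit is at most the noise traders' loss.} Substituting $\theta=Y-N$ gives
\[
X=O-FN+\int P_-dN+[P,N],\qquad O=(F-P)Y+\int Y_-dP .
\]
The price is an $L^2$-bounded $\bF^M$-martingale. By the Doob, Burkholder--Davis--Gundy and Kunita--Watanabe inequalities, $FN$, $\int P_-dN$ and $[P,N]$ have integrable suprema and converge at time $1$. The first two have mean zero. Hence $O$ is bounded below by an integrable variable.

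Let $T=T_n=\inf\{t:|Y_t|>n\}\wedge(1-\frac1n)$. Then $\int_0^TY_-dP$ has mean zero, so $(F_T-P_T)Y_T$ has an integrable negative part. By optional sampling its expectation over $\{|Y_T|\leq j\}$ is zero for every $j$. So $\E O_{T_n}=0$, and Fatou's lemma gives $\E X_1\leq\E[P,N]_{1-}$.

Let $p$ be an $\bF^M$-predictable density of the absolutely continuous part of $d[P]^c$, chosen to vanish on a set carrying the singular part. The Kunita--Watanabe inequality in $\bF^I$ gives $d[P,N]\leq\nu\sqrt p\,dt$. Thus
\begin{equation}\label{chain}
\kappa\Gamma\leq\E X_1\leq\E[P,N]_{1-}\leq\E\int_0^1\nu_t\sqrt{p_t}\,dt .
\end{equation}

\emph{Step 2: a state variable.} Let $P^c$ be the continuous martingale part of $P$ in $\bF^M$, and define
\[
\hat\xi=\int\one_{\{p>0\}}\frac{w\nu}{\sqrt p}\,dP^c,\qquad\text{so that}\qquad d[\hat\xi]=\one_{\{p>0\}}dC,\quad d[P,\hat\xi]=w\nu\sqrt p\,dt .
\]
By Remark \ref{cond}a) and b), $P$ is an $\bF^{M\circ}$-martingale and has zero bracket with each continuous $\bG$-local martingale. So $[m,P^c]=[m^c,P]=0$ for each bounded $\bG$-martingale $m$. By Remark \ref{cond}b), $\hat\xi$ is an $L^2$-bounded $\bF^{M\circ}$-martingale. Consequently
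\[
k_t:=\int_0^tw_r\nu_r\,\Eo\sqrt{p_r}\,dr=\Eo[P_t\hat\xi_t]=\Eo[F_t\hat\xi_t].
\]
The process $k$ is $\bG$-adapted and nondecreasing, and the right side of (\ref{chain}) equals $\E\int M\,dk$.

\emph{Step 3: a bound on $k$.} Fix $s<1$. Let $a$ be the $\cF^M_s$-measurable minimizer of $\Phi(\hat\xi_s+a,C_s)-aP_s$ over $[-1,1]$, and define the $\cG_s$-measurable variable
\[
\delta_s=\Phi(0,0)-\Eo\big[\Phi(\hat\xi_s+a,C_s)-aP_s\big].
\]
By It\^o's formula, $\Phi(\hat\xi,C)+\frac12\int H_x(\hat\xi,C)\,d(C-[\hat\xi])$ is an $\bF^{M\circ}$-local martingale. It is bounded below by $f(0)\hat\xi$, so it is a supermartingale, and
\[
\delta_s\geq\Phi(0,0)-\Eo\Phi(\hat\xi_s,C_s)\geq\tfrac12\Eo\int_0^sH_x(\hat\xi,C)\,d(C-[\hat\xi])\geq0 .
\]
If $\delta_s=0$ a.s., then $[\hat\xi]_s=C_s$ and $a=0$. The latter means that $P_s=H(\hat\xi_s,C_s)$.

In the same way $\Eo\Phi(\hat\xi_t+a,C_t)\leq\Eo\Phi(\hat\xi_s+a,C_s)$ for $t\in[s,1)$. Also $\Eo[aF_t]=\Eo[aP_s]$. Therefore, by (\ref{D}),
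\[
0\leq\Eo D_t(\hat\xi_t+a)\leq\kappa V_t-k_t-\delta_s .
\]
Together with the case $s=0$, this gives $k+\delta_s\one_{[s,1)}\leq\kappa V$ on $[0,1)$. By Lemma \ref{dl}(i),
\[
\E\int M\,dk+\E[M_s\delta_s]\leq\kappa\Gamma .
\]

\emph{Step 4: equality.} It follows that (\ref{chain}) consists of equalities and that $\delta_s=0$ for every $s$. So $P=H(\hat\xi,C)$ and $[\hat\xi]=C$. As $C$ is $\cF_0^{M\circ}$-measurable, L\'evy's theorem gives (i). Then $k_t=\Eo[H(\hat\xi_t,C_t)\hat\xi_t]=\kappa C_t$ and $\Eo\Phi(\hat\xi_t,C_t)=\Phi(0,0)$, which gives (ii).

Since $H_x>0$, $\hat\xi$ is a smooth function of $(P,C)$, hence a continuous $\bF^I$-semimartingale, and $\sqrt p=H_xw\nu$. Equality in (\ref{chain}) forces $d[P,N]=\nu\sqrt p\,dt$, that is, $d[\hat\xi,N]=w\,dQ$. So $[\eta]=C-2C+C=0$, which gives (iii).
\end{proof}

By (ii), $\hat\xi$ stays within a distance of order $\sqrt\Sigma$ from $Z$. By (iii), it does so by offsetting Brownian noise with a process of finite variation. This limits how small $\Sigma$ can be.

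\begin{proposition}\label{nec}
If an equilibrium exists, then (\ref{test}) holds.
\end{proposition}

\begin{proof}
Fix $T<1$ and a scenario outside a null set. Constants may depend on both. Passing to limits along rational times, we may assume that for all $t<1$ we have $\Eo D_t(\hat\xi_t)\leq\kappa\Sigma_t$, and that $\hat\xi_t$ is $\Po$-a.s.\ a function of $\beta$ and $(B_s)_{s\leq t}$.

First, there is $K>0$ such that
\begin{equation}\label{close}
\Po\big(|Z_t-\hat\xi_t|>\tfrac1{20}\sqrt{K\Sigma_t}\big)\leq\tfrac18,\qquad t\leq T .
\end{equation}
Indeed, $Z_t$ and $\hat\xi_t$ are centred Gaussian with variance at most one, so both lie in $[-3,3]$ outside an event of probability less than $1/16$. Choose $u\in(C_T,1)$. If $V_t>u$, then $\Sigma_t\geq u-C_T$, and (\ref{close}) holds for large $K$. If $V_t\leq u$, let $h>0$ be the minimum of $H_x$ on $[-3,3]\times[0,u]$. Outside the exceptional event, (\ref{D}) gives $D_t(\hat\xi_t)\geq\frac h2(Z_t-\hat\xi_t)^2$, and (\ref{close}) follows from Markov's inequality.

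Call an interval $[s,t]\subset[0,T]$ with $s<t$ \emph{long} if $C_t-C_s\geq K\Sigma_t$. For such an interval write
\[
\eta_t-\eta_s=(\hat\xi_t-Z_t)+\Big(Z_t-\hat\xi_s-\int_s^tw\,dN\Big).
\]
The integral is Gaussian with variance $C_t-C_s$ and independent of $Z_t-\hat\xi_s$. So the second term has modulus at most $\frac1{10}\sqrt{C_t-C_s}$ with probability at most $\frac{1}{5\sqrt{2\pi}}<\frac18$. With (\ref{close}),
\[
\Po\big(|\eta_t-\eta_s|\geq\tfrac1{20}\sqrt{C_t-C_s}\big)\geq\tfrac34 .
\]
Choose $r$ so that the event $G$ on which $\eta$ has variation at most $r$ over $[0,T]$ has $\Po(G)\geq\frac12$. For any nonoverlapping long intervals $[s_j,t_j]$,
\begin{equation}\label{sum}
r\geq\sum_j\Eo\big[|\eta_{t_j}-\eta_{s_j}|;G\big]\geq\frac1{80}\sum_j\sqrt{C_{t_j}-C_{s_j}} .
\end{equation}

Given $\eps>0$, put $t_0=0$ and $t_{j+1}=\inf\{t\in(t_j,T]:C_t-C_{t_j}\geq K(\Sigma_t+\eps)\}$, until this set is empty. By right-continuity each infimum is attained. So the intervals $[t_j,t_{j+1}]$ are long, and there are finitely many of them. On $[t_j,t_{j+1})$ we have $\Sigma_t+\eps>(C_t-C_{t_j})/K$, whence
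\[
\int_{t_j}^{t_{j+1}}\frac{dC_t}{\sqrt{\Sigma_t+\eps}}\leq2\sqrt{K(C_{t_{j+1}}-C_{t_j})}.
\]
In the same way the remaining interval ending at $T$ contributes at most $2\sqrt K$. By (\ref{sum}), $\int_0^T(\Sigma+\eps)^{-1/2}dC\leq2\sqrt K(80r+1)$. Let $\eps\downarrow0$, and recall that $dQ=M^2dC$ with $M$ bounded.
\end{proof}

Only the uniqueness of the pricing rule is left. It holds because $\theta^*$ is a best response to every equilibrium rule.

\begin{proposition}\label{uniq}
If $(\Pi,\theta)$ is an equilibrium, then $\Pi_t(N)=\Pi^*_t(N)$ a.s.\ for all $t<1$.
\end{proposition}

\begin{proof}
By Proposition \ref{nec}, $\theta^*$ is defined. By Proposition \ref{ex} and Lemma \ref{rat}, it is optimal against $\Pi$. Fix $s<t<1$ and a variable $a$ with $|a|\leq1$, measurable for $\cG_s\vee\sigma(Y^*_r:r\leq s)$. Put $dh_r=\one_{(s,t]}(r)(1\wedge\nu_r^2)\,dr$ with $h_0=0$. For real $\eps$, let $P^\eps$ be the price which $\Pi$ assigns to the strategy $\theta^\eps=\theta^*+\eps ah$.

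We have $\int_0^1(dh/dQ)^2dQ\leq1$. Apply the Cameron--Martin theorem given $\cG_1$ and $(Y_r^*)_{r\leq s}$. It shows that the joint law of the scenario and $Y^*+\eps ah$ has a density $\mathcal E^\eps$ with respect to that of the scenario and $Y^*$, and that $\E(\mathcal E^\eps-1)^2\leq e^{\eps^2}-1$. By the Cauchy--Schwarz inequality, $(\int_0^1(P^\eps)^2dQ)^{1/2}$ is integrable. It dominates $\int_0^1|P^\eps|dh$. Hence each term of the wealth
\[
X^\eps=F\theta^\eps-\int P^\eps_-dY^*+\int P^\eps_-dN-\eps a\int P^\eps dh
\]
has an integrable supremum and converges, and the two stochastic integrals have mean zero. So $\theta^\eps$ is admissible and
\[
\E X_1^\eps=\kappa\Gamma+\eps\,\E\Big[a\int_s^t(v-\mathcal E^\eps P_r^0)\,dh_r\Big].
\]
This is at most $\kappa\Gamma$. Letting $\eps\to0$ from both sides gives $\E[a\int_s^t(v-P^0_r)dh_r]=0$. Since $\Pi^*$ is rational for $\theta^*$, we may replace $v$ here by $\Pi_r^*(Y^*)$. The processes $a\one_{(s,t]}$ generate the predictable $\sigma$-field of the filtration of $\bG$ and $Y^*$, up to null sets. So $\Pi_r(Y^*)=\Pi_r^*(Y^*)$ a.s.\ for almost every $r$, and by right-continuity for every $r$. As $\theta^*$ is inconspicuous, $Y^*$ can be replaced by $N$.
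\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Existence in Terms of the Market Parameters}

The test (\ref{test}) involves the depth. This section shows that it can often be decided without computing the depth, and begins with two sufficient conditions.

\begin{proposition}\label{suff}
Let $V_0>0$. An equilibrium exists in each of the following cases.
\begin{enumerate}
\item There is a deterministic function $a>0$, with $\bar C_t=\int_0^ta_s^2ds$ and $\bar C_1=1$, such that $\nu/a$ is a submartingale, $V\geq\bar C$, and $\int_0^t(V-\bar C)^{-1/2}dQ<\infty$ a.s.\ for $t<1$.
\item For each $t<1$, the sums $\sum_i\sqrt{V_{t_{i+1}}-V_{t_i}}$ are a.s.\ bounded over all partitions of $[0,t]$.
\end{enumerate}
\end{proposition}

With $a\equiv1$, the first case carries the existence statement of \cite[Theorem 3.1]{D} over to all submartingale liquidities and to random clocks, provided $V_0>0$. The second case puts no condition on liquidity beyond Assumption \ref{a2}. It covers static information, and any clock which moves only by finitely many jumps, with random times and sizes.

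\begin{proof}
1. Apply Lemma \ref{dl}(i) to $\one_G(C-C_t)^+\leq\one_G(1-C_t)\one_{[t,1)}$ for $G\in\cG_t$, and then use the conditional Cauchy--Schwarz inequality:
\[
M_t(1-C_t)\geq\int_t^1\E\Big[\frac{\nu_s^2}{M_s}\Big|\cG_t\Big]ds\geq\int_t^1\frac{\E[\nu_s|\cG_t]^2}{M_t}\,ds\geq\frac{\nu_t^2(1-\bar C_t)}{a_t^2M_t}.
\]
Thus $dC/(1-C)\leq d\bar C/(1-\bar C)$. So $C\leq\bar C$, and (\ref{test}) follows.

2. For any partition of $[0,t]$,
\[
\frac12\int_{t_i}^{t_{i+1}}\frac{dC_s}{\sqrt{V_{t_{i+1}}-C_s}}=\sqrt{V_{t_{i+1}}-C_{t_i}}-\sqrt{\Sigma_{t_{i+1}}}\leq\sqrt{\Sigma_{t_i}}-\sqrt{\Sigma_{t_{i+1}}}+\sqrt{V_{t_{i+1}}-V_{t_i}} .
\]
Sum over $i$ and let the mesh tend to zero. By Fatou's lemma, $\int_0^t\Sigma^{-1/2}dC<\infty$, which is equivalent to (\ref{test}).
\end{proof}

For a smooth flow of information the picture is different. Let $M^0$ be the depth of the market with the same liquidity and static information, $V\equiv1$, and let $C^0$ be the corresponding process in (\ref{depth}).

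\begin{theorem}\label{smooth}
Let $V\in C^2[0,1]$ be deterministic, with $V_0>0$, $V_1=1$ and $\dot V>0$ on $[0,1]$. Let $\nu$ be c\`adl\`ag, and suppose that $\nu_t-\int_0^tb_s\,ds$ is a martingale for a $\bG$-progressive $b$ with $\E\sup_t(\nu_t+|b_t|)<\infty$. Then an equilibrium exists if and only if
\begin{equation}\label{static}
\PP(C_t^0<V_t\text{ for all }t<1)=1,
\end{equation}
and in that case $M=M^0$.

In particular, there is no equilibrium if $\nu=e^S$, where $S_0=0$ and $dS=-\mu S\,dt+\eps\,dB^0$ for a $\bG$-Brownian motion $B^0$ and constants $\mu,\eps>0$.
\end{theorem}

For example, take $V_t=V_0+(1-V_0)t$ with $0<V_0<1$. If $\eps=0$, this is a market covered by \cite{D}. If $\mu=0$, an equilibrium exists by Proposition \ref{suff}. If both constants are positive, there is none.

\begin{proof}
If (\ref{static}) holds, then $\dot C^0$ belongs to $\mathcal C$ and is optimal in a larger set. By Lemma \ref{dl}(ii), $C=C^0$ and $M=M^0$. Then $\Sigma$ is continuous and positive on $[0,1)$, so (\ref{test}) holds.

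Conversely, assume (\ref{test}). Put $q=\dot V$ and $\ell=\nu/\sqrt q$, so that
\[
\dot\Sigma=q\,(1-\ell^2/M^2).
\]
The process $\ell$ is the sum of a martingale and $\int\bar b\,dt$, where the martingale, $\ell$ and $\bar b$ have integrable suprema.

\emph{Step 1: $\Sigma>0$ on $[0,1)$.} Let $\rho=\inf\{t:\Sigma_t=0\}\wedge1$, a strictly positive predictable time. On $\{\rho<1\}$ the signs of the one-sided derivatives of $\Sigma$ at $\rho$ give $(M-\ell)_{\rho-}\leq0\leq(M-\ell)_\rho$. Predictable stopping gives $\E[\Delta(M-\ell)_\rho;\rho<1]\leq0$. Hence $M_\rho=\ell_\rho$ on $\{\rho<1\}$.

Fix $\delta>0$ and let $G=\{\rho<1-\delta\}$. On $G$, for $r\leq\delta$,
\[
\E[(M-\ell)_{\rho+r}|\cG_\rho]\leq r\,\E[\sup|\bar b|\,|\,\cG_\rho],\qquad0\leq\Sigma_{\rho+r}\leq r\max q .
\]
Since $1-x^{-2}\leq2(x-1)$ for $x>0$, we have $\ell\dot\Sigma\leq2q(M-\ell)$. Integrating $d(\ell\Sigma)=\ell\dot\Sigma\,dt+\Sigma\,d\ell$ from $\rho$ therefore gives $\E[(\ell\Sigma)_{\rho+s};G]\leq Ks^2$ for $s\leq\delta$ and a constant $K$.

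Let $I(s)=\int_\rho^{\rho+s}\ell\Sigma\,dt$. By Fatou's lemma, $\liminf_{s\downarrow0}I(s)/s^3<\infty$ a.s.\ on $G$. By Jensen's inequality,
\[
\int_\rho^{\rho+s}(\ell_t\Sigma_t)^{-1/2}dt\geq\big(s^3/I(s)\big)^{1/2},
\]
so on $G$ the left side does not tend to zero as $s\downarrow0$. But it must do so by (\ref{test}), because $\nu$ and $\ell$ are positive and right-continuous at $\rho$. Thus $\PP(G)=0$ for every $\delta$, and $\rho=1$.

\emph{Step 2: $M=M^0$.} By Step 1 and Lemma \ref{dl}(iii), $M$ is a local martingale on $[0,1)$. Fix $t<1$ and let $\tau=\inf\{s\geq t:M_s\leq\ell_s\}\wedge1$. On $[t,\tau]$ the process $\Sigma$ is nondecreasing. So the local martingale $\Sigma_tM_{s\wedge\tau}$, $t\leq s<1$, is dominated by $(M\Sigma)_{s\wedge\tau}$, which is of class (D) by Lemma \ref{dl}(iii). Its limit as $s\uparrow1$ is at most $\Sigma_t\ell_\tau$ if $\tau<1$, and at most $M_{1-}\Sigma_{1-}=0$ otherwise. Hence $M_t\leq\E[\sup\ell\,|\,\cG_t]$, and $M$ is a true martingale on $[0,1)$.

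Since $V$ is deterministic, $\E\int M\,dC=\E\int M\,dV=M_0$. So $M$ is a depth for the clock identically equal to one. Thus $M=M^0$, and Step 1 gives (\ref{static}).

\emph{Step 3: the Ornstein--Uhlenbeck case.} The hypotheses hold with $b=\nu(\eps^2/2-\mu S)$. By Lemma \ref{dl}(iii) and the Cauchy--Schwarz inequality,
\[
M_t^0(1-C_t^0)\leq\E\Big[\int_t^1\nu_s\sqrt{\dot C^0_s}\,ds\,\Big|\,\cG_t\Big]\leq\sqrt{(1-C_t^0)\,\E[Q_1-Q_t|\cG_t]} .
\]
Since $\E[\nu_{t+s}^2|\cG_t]\leq\exp(2e^{-\mu s}S_t+2\eps^2)$, it follows that
\[
\frac{\dot C_t^0}{1-C_t^0}\geq\frac{\nu_t^2}{\E[Q_1-Q_t|\cG_t]}\geq\psi(S_t),\qquad\psi(x)=e^{-2\eps^2}\Big(\int_0^1e^{-2x(1-e^{-\mu s})}ds\Big)^{-1}.
\]
The function $\psi$ increases to infinity. For any $x$, the event that $S\geq x$ on $[\frac14,\frac12]$ has positive probability, and on it $1-C^0_{1/2}\leq e^{-\psi(x)/4}$. As $V_{1/2}<1$, condition (\ref{static}) fails.
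\end{proof}

\begin{remark}
If $V_0>0$, approximate equilibria exist even when (\ref{test}) fails. For $\lambda\in(0,1)$ replace $M$ by $M/\lambda$. Then $C$ becomes $\lambda^2C$, and $V-\lambda^2C\geq(1-\lambda^2)V_0$. The computations in Proposition \ref{ver}, Lemma \ref{filt} and Proposition \ref{ex} use the equality in (\ref{depth}) only to match the profit $\kappa\E\int M\,dC$ with the bound $\kappa\E\int M\,dV$. So they give a rational pair in which the insider earns $\lambda\kappa\Gamma$, while no deviation earns more than $\kappa\Gamma/\lambda$.
\end{remark}

\section{Conclusion}

With a Gaussian signal, positive initial information, and public random processes for liquidity and for the arrival of information, the market is governed by one supermartingale. It decides whether an equilibrium exists. When one does, it determines the insider's profit, the law of prices and, almost everywhere, the pricing rule. The manner in which information arrives matters: finitely many lumps of news always support an equilibrium, whereas a smooth deterministic flow, under the hypotheses of Theorem \ref{smooth}, does so only if it stays ahead of what a fully informed insider would have revealed.

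The proofs use the independence of the public filtration from the signal's Brownian motion and from the noise trades. Liquidity which reacts to the order flow, clocks observed only by the insider, and markets with several stocks are not covered.

\appendix
\section{Proof of Lemma \ref{dl}}

\emph{(i)} Let $\tau_u=\inf\{t<1:U_t\geq u\}\wedge1$, and define $\tau'_u\leq\tau_u$ in the same way from $U'$. Then $\int M\,dU=\int_0^\infty M_{\tau_u}du$, and $\E M_{\tau_u}\leq\E M_{\tau_u'}$ by optional sampling. In particular $\Gamma\leq M_0<\infty$ for any depth.

\emph{(ii)} Let $M$ be a depth and $c\in\mathcal C$. We have $2\nu\sqrt c\leq Mc+\nu^2/M$, with equality only where $c=\dot C$. By (i),
\[
2\E\int_0^1\nu\sqrt c\,dt\leq\E\int M\,dV+\E\int M\,dC=2\E\int_0^1\nu\sqrt{\dot C}\,dt .
\]
So $\dot C$ is the unique maximizer. It determines $M=\nu/\sqrt{\dot C}$ almost everywhere, and hence, by right-continuity, up to indistinguishability.

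Now let $V_0>0$. The set $\{\sqrt c:c\in\mathcal C\}$ is convex, closed and bounded in $L^2(dt\otimes\PP^0)$, and $\nu$ belongs to this space. By weak compactness there is a maximizer $c$. Call the maximal value $\Gamma$.

For $c'\in\mathcal C$, the quotients $\eps^{-1}\nu(\sqrt{c+\eps(c'-c)}-\sqrt c)$, $0<\eps\leq1$, have nonpositive integral. They are at least $-\nu\sqrt c$ and increase as $\eps\downarrow0$. Monotone convergence with $c'\equiv V_0$ shows that $c>0$ almost everywhere. For general $c'$ it then gives, with $m=\nu/\sqrt c$,
\begin{equation}\label{foc}
\E\int_0^1mc'\,dt\leq\E\int_0^1mc\,dt=\Gamma .
\end{equation}
In particular $m$ is integrable. Define
\[
M_t=\operatorname*{ess\,sup}_{\chi}\E\Big[\int_t^1m_s\chi_s\,ds\,\Big|\,\cG_t\Big],
\]
where $\chi\geq0$ ranges over $\bG$-progressive processes with $\int_0^1\chi\,ds\leq1$. For each $t$ this family is directed upwards. So $M$ is a supermartingale with $M_1=0$ and $\E M_t=\sup_\chi\E\int_t^1m\chi\,ds$. This is at most $\Gamma/V_0$, since $V_0\chi\in\mathcal C$. The function $\E M_t$ is nonincreasing and lower semicontinuous, hence right-continuous, so $M$ may be taken c\`adl\`ag.

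With $m_t^h=h^{-1}\int_t^{(t+h)\wedge1}m\,ds$ we have $M_t\geq\E[m^h_t|\cG_t]$, and $m^h\to m$ in $L^1(dt\otimes\PP^0)$ as $h\downarrow0$. Therefore $M\geq m$ almost everywhere.

Next let $t_i=i2^{-n}$ for $0\leq i<2^n$, and put $\Delta_0=V_0$ and $\Delta_i=V_{t_i}-V_{t_{i-1}}$. For any $\chi^i$ as above, $c'=\sum_i\Delta_i\chi^i\one_{[t_i,1]}$ belongs to $\mathcal C$. Take sequences of $\chi^i$ along which the conditional expectations increase to $M_{t_i}$. Then (\ref{foc}) gives $\E\sum_i\Delta_iM_{t_i}\leq\Gamma$. Right-continuity and Fatou's lemma give $\E\int M\,dV\leq\Gamma$. Hence, by (i),
\[
\Gamma=\E\int_0^1mc\,dt\leq\E\int_0^1Mc\,dt\leq\E\int M\,dV\leq\Gamma .
\]
So $M=m>0$ almost everywhere, and (\ref{depth}) holds with $\dot C=c$. A nonnegative supermartingale stays at zero once it gets there, so $M>0$ on $[0,1)$. Thus $M$ is a depth.

\emph{(iii)} Integration by parts on $[0,1]$ gives
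\[
U_t:=M_t\Sigma_t+\int_0^tM\,dC-\int_{[0,t]}M\,dV=\int_0^t\Sigma_-\,d(M+A)-\int_0^t\Sigma_-\,dA .
\]
The local martingale on the right is bounded below by the integrable variable $-\int M\,dV$, so it is a supermartingale. By (\ref{depth}), $\E U_1=0$. Therefore $\int_0^1\Sigma_-dA=0$ and $U$ is a martingale. It follows that
\[
M_t\Sigma_t=\E\Big[\int_{(t,1)}M\,(dC-dV)\,\Big|\,\cG_t\Big]\leq\E\Big[\int_t^1M\,dC\,\Big|\,\cG_t\Big].
\]
The expectation of the right side tends to zero as $t\uparrow1$, so $M_{1-}\Sigma_{1-}=0$ by Fatou's lemma.\qed

\end{document}
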